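# A note on lower bounds for $\ell_q$ estimation under extended Restricted Eigenvalue conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how far the $\ell_q$ error bounds of Zhou [15], $2<q<\infty$, can be improved by any estimator under the same Restricted Eigenvalue conditions. For large $s$ and $\log p\ge\sqrt s$, we construct designs with $n\asymp s^{2-2/q}\log p$ rows and Restricted Eigenvalue constant $\theta\asymp1$ on which every estimator of $s$-sparse vectors misses the classical rate $\sigma s^{1/q}\sqrt{\log(p)/n}$ by a power of $s$. For vectors that are not exactly sparse, we show that the optimal noise term of an oracle bound is of order $\sigma\theta^{-1}\sqrt{s\log(p)/n}$ on the worst design, provided that $\log p\gtrsim s^{1-2/q}\log^2s$, $\theta\lesssim s^{1/q-1/2}/\log^2s$ and $n\gtrsim\theta^{-2}s^{2-2/q}\log p$. Under restrictions of the same kind, we find the worst-case minimax rate over the $\ell_1$-ball.

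## 1. Introduction

In high-dimensional linear regression, one observes $y=X\beta^*+\xi$, where $X\in\mathbb R^{n\times p}$ is known, $\xi\sim N(0,\sigma^2I_n)$, and $\beta^*$ is close to an $s$-sparse vector. Under Restricted Eigenvalue (RE) type conditions [4], Lasso and Slope attain the minimax $\ell_2$ rate [3]. Zhou [15] extended these conditions to $q>2$, building on [16]. If the extended RE constant is at least $\theta$, the resulting Lasso bound is

$$\|\hat\beta-\beta^*\|_q\lesssim\frac{\sigma}{\theta^2}\,s^{1-1/q}\sqrt{\frac{\log(2ep/s)}n}+s^{1/q-1}\sigma_s(\beta^*)_1,\tag{1}$$

where $\sigma_s(\beta)_1$ is the $\ell_1$ distance from $\beta$ to the $s$-sparse vectors. A similar bound holds for Slope. In [15], (1) is compared with the lower bound $\sigma s^{1/q}\sqrt{\log(ep/s)/n}$ of [3], which leaves the best power of $s$ between $1/q$ and $1-1/q$.

Earlier work points to the answer $1/q$. This power is attained for $q=2$ by [3], and for $q=\infty$ by the contrast estimators of Juditsky and Nemirovski [8], developed further in [9]. It agrees with the lower bounds of [11,14]. Moreover, Pathak and Ma [10] showed that, for any convex loss, an orthogonal design is the hardest among designs with a given smallest singular value. Larger lower bounds are known when $s\log(p/s)\gg n$ [12], and in the sup-norm when the noise is adversarial [5]. To our knowledge, none was known for Gaussian noise under the conditions of [15].

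We show that the power $1/q$ is nevertheless unattainable for every $2<q<\infty$. Put

$$L=\log p,\qquad\lambda=\frac\sigma\theta\sqrt{\frac Ln},\qquad\eta_0=\frac{(q-2)^2}{2q^3},\qquad\eta_1=\frac{(q-1)(q-2)}{q^3}.$$

For large $s$ and $n\gtrsim\theta^{-2}s^{2-2/q}L$, the best $\ell_q$ error on the worst design satisfying the conditions of [15] behaves as follows.

| Problem | Error | Restrictions |
|---|---|---|
| $s$-sparse vectors | $\gtrsim s^{1/q+\eta_0}\lambda/\log^{1/q}s$ | $L\ge\sqrt s$, $\theta\le c$ |
| Noise term in (1) | $\asymp s^{1/2}\lambda$ | $L\gtrsim s^{1-2/q}\log^2s$, $\theta\lesssim s^{1/q-1/2}/\log^2s$ |
| Noise term in (1) | $\gtrsim s^{(q-1)/(3q-4)}\lambda/\log^2s$ | $L\ge s^{1-2/q}$, $\theta\le c$ |
| $\ell_1$-ball of radius $s\lambda$ | $\asymp s^{1/q+\eta_1}\lambda$ | $L\ge s$, $\theta\le s^{-1/2}$ |

Thus, if the noise term in (1) is to be replaced by a multiple of $s^\alpha\lambda$ for all admissible designs, the least possible $\alpha$ is $1/2$ for every finite $q>2$, although it is $0$ for $q=\infty$. All our lower bounds require $s$ to be at most a power of $\log p$, and all allow $n\ll p$.

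Section 2 gives the upper bounds. Section 3 constructs the designs and verifies the RE conditions. Section 4 derives the lower bounds, and Section 5 concludes.

## 2. Contrast estimator

Throughout, $p\ge2$, and we fix $2<q<\infty$ and $c_0>1$, the range of cone constants used in the theorems of [15]. The letters $c,C$ denote positive constants depending only on $q$ and $c_0$, and in Section 4.2 also on $K$. We write $\delta^\sharp$ for the non-increasing rearrangement of $|\delta|$, and set

$$\|\delta\|_{k,q}=\Big(\sum_{j\le k}(\delta_j^\sharp)^q\Big)^{1/q},\qquad\|\delta\|_*=\sum_{j\le p}\delta_j^\sharp\sqrt{\log(2p/j)},\qquad q'=\frac q{q-1}.$$

**Definition 1** ([15]). For $t\in[p]$, let $\theta_q(t,c_0)$ and $\nu_q(t,c_0)$ be the minima of $\|X\delta\|_2/(\sqrt n\|\delta\|_q)$ over the nonzero vectors of the cones

$$\Big\{\|\delta\|_1\le(1+c_0)t^{1-1/q}\|\delta\|_q\Big\},\qquad\Big\{\|\delta\|_*\le(1+c_0)\Big(\sum_{j\le t}\log^{q'/2}(2p/j)\Big)^{1/q'}\|\delta\|_q\Big\},$$

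respectively. These are the constants of the $SRE(q,t,c_0)$ and $WRE(q,t,c_0)$ conditions. We denote by $\mathcal X(t,\theta)$ the set of $n\times p$ matrices whose columns have Euclidean norm at most $\sqrt n$ and for which both constants are at least $\theta$.

The upper bounds adapt the method of [8], with $k$-sparse test vectors in place of coordinate vectors. We need them to show that two of our lower bounds are sharp.

**Lemma 1.** *Let $\theta_q(t,c_0)\ge\theta$, $k\in[p]$ and $\gamma=2/(3+c_0)<1/2$. There is a matrix $H$ such that $P(\|H^T\xi\|_\infty\le1)\ge1-1/p$, and every $\delta$ with $\|H^TX\delta\|_\infty\le2$ satisfies*

$$\|\delta\|_{k,q}\le C\sqrt k\,\lambda+\gamma t^{1/q-1}\|\delta\|_1.\tag{2}$$

**Proof.** Considering vectors inside and outside the first cone gives

$$\|\delta\|_q\le\frac{\|X\delta\|_2}{\theta\sqrt n}+\frac{t^{1/q-1}}{1+c_0}\|\delta\|_1\qquad\text{for all }\delta.$$

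Both sides are support functions of compact convex sets. Hence each $u$ with $\|u\|_{q'}\le1$ can be written as $X^Th_u/\sqrt n+e_u$, with $\|h_u\|_2\le1/\theta$ and $\|e_u\|_\infty\le t^{1/q-1}/(1+c_0)$.

Define $\epsilon\in(0,1)$ by $(1-\epsilon)(1+c_0)\gamma=1$. On each support of size $k$, take an $\epsilon$-net of the unit $\ell_{q'}$ sphere with at most $(3/\epsilon)^k$ points. Their union $\mathcal U$ has at most $(3p/\epsilon)^k$ points, and $\max_{u\in\mathcal U}\langle u,\delta\rangle\ge(1-\epsilon)\|\delta\|_{k,q}$. Let $H$ have the columns $h_u/(C'\sqrt{nk}\,\lambda)$, $u\in\mathcal U$. Then (2) holds, and the Gaussian union bound gives the probability estimate when $C'$ is large. ∎

Let $\hat\beta$ minimize $\|\beta\|_1$ subject to $\|H^T(y-X\beta)\|_\infty\le1$, with $\hat\beta=0$ if there is no feasible point.

**Proposition 1.** *Let $s\le t$ and $\theta_q(t,c_0)\ge\theta$. Each of the following holds with probability at least $1-1/p$.*

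*(i) If $k=\lceil s^q/t^{q-1}\rceil$, then for a constant $K_0=K_0(c_0)$ and any $\beta^*$,*
$$\|\hat\beta-\beta^*\|_q\le Cs^{1/q}k^{1/2-1/q}\lambda+K_0s^{1/q-1}\sigma_s(\beta^*)_1.$$

*(ii) If $t=s$, $k=\lceil s^{2/q}\rceil$ and $\|\beta^*\|_1\le s\lambda$, then $\|\hat\beta-\beta^*\|_q\le Cs^{1/q+\eta_1}\lambda$.*

**Proof.** On the event of Lemma 1, $\beta^*$ is feasible. Thus $\|\hat\beta\|_1\le\|\beta^*\|_1$, and $\delta=\hat\beta-\beta^*$ satisfies (2).

(i) Since $k\le s$,
$$\|\delta\|_1\le2\|\delta\|_{s,1}+2\sigma_s(\beta^*)_1\le2sk^{-1/q}\|\delta\|_{k,q}+2\sigma_s(\beta^*)_1.$$
As $t^{1/q-1}\le k^{1/q}/s$, inequality (2) gives
$$(1-2\gamma)\|\delta\|_{k,q}\le C\sqrt k\lambda+k^{1/q}s^{-1}\sigma_s(\beta^*)_1.$$
It remains to use
$$\|\delta\|_q\le\|\delta\|_{s,q}+s^{1/q-1}\|\delta\|_1\le3(s/k)^{1/q}\|\delta\|_{k,q}+2s^{1/q-1}\sigma_s(\beta^*)_1.$$

(ii) Here $\|\delta\|_1\le2s\lambda$, so $\|\delta\|_{k,q}\le Cs^{1/q}\lambda$ and $\delta_k^\sharp\le Cs^{1/q-2/q^2}\lambda$. The claim follows from $\|\delta\|_q\le\|\delta\|_{k,q}+\|\delta\|_1^{1/q}(\delta_k^\sharp)^{1-1/q}$. ∎

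## 3. Restricted Eigenvalue Conditions

Our designs observe the difference between a linear sketch of one part of the parameter and a correction produced by another part. The sketch detects vectors with a few large entries, and cancelling it for such a vector costs so much $\ell_1$ norm that the parameter leaves the RE cones. For a flat vector, cancellation is affordable, and the cancelling coordinates can be hidden in the noise.

The sketch is a truncated form of the frequency moment sketches of Andoni, Krauthgamer and Onak [2] and Andoni [1]. Absorbing a vector at small $\ell_1$ cost is in the spirit of the quotient property [13]. To hide coordinates we use the second moment method of sparse detection, as in [7].

For integers $1\le k\le m$, set

$$T=k^{1/q},\qquad\rho=k^{1/q-1/2},\qquad\ell=\log(ek),\qquad Q=\lceil m\ell/T^2\rceil,\qquad\kappa=\frac q{q-2},\qquad M=(\kappa+2)T.$$

Note that $T^2\le m\rho^2$ and $Q\le2m\ell/T^2$. For $d=mD$, we index $\mathbb R^d$ by $[m]\times[D]$ and put $v_z=\sum_{i\le m}e_{(i,z_i)}$ for $z\in[D]^m$.

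**Lemma 2.** *There is $C_0=C_0(q)\ge1$ with the following property. If $d=mD\le p$ and $R\ge C_0mL$, there exist $\Phi_1,\dots,\Phi_R\in\mathbb R^{Q\times d}$ and $\mathcal Z\subset[D]^m$ with $|\mathcal Z|\ge D^m/2$ such that*

$$\|v\|_q\le\frac{32}R\sum_j\|\Phi_jv\|_\infty+\rho\|v\|_2+\frac{CT}m\|v\|_1\qquad(v\in\mathbb R^d),\tag{3}$$

$$\frac1R\sum_j\|\Phi_je_i\|_2^2\le C\qquad(i\in[d]),\tag{4}$$

$$\frac1R\sum_j\operatorname{dist}_2^2\big(\Phi_jv_z,[-M,M]^Q\big)\le Cm\rho^2\qquad(z\in\mathcal Z).\tag{5}$$

**Proof.** Let all columns of all $\Phi_j$ be independent copies of $\varepsilon\tau e_h$. Here $\varepsilon$ is a uniform sign, $h$ is uniform on $[Q]$, and $\tau=\min(U^{-1/q},T)$ with $U$ uniform on $(0,1)$, all independent. Then $E\tau^2\le\kappa$. We show that each property holds with probability at least $0.9$.

*Proof of (3).* Let $u$ be supported on a set $S$ of size $k$, with $\|u\|_q=1$. The indices with $|u_i|\ge1/(2T)$ contribute at least $3/4$ to $\sum|u_i|^q$, and each satisfies $P(\tau|u_i|\ge1/2)\ge|u_i|^q$. So, for a given $j$, some column has $\tau|u_i|\ge1/2$ with probability at least $1-e^{-3/4}>1/2$. At least one of the two signs of that column then gives $\|\Phi_ju\|_\infty\ge1/2$. Hence $P(\|\Phi_ju\|_\infty\ge1/2)\ge1/4$. By Hoeffding's inequality, with probability at least $1-e^{-R/32}$,

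$$\frac1R\sum_j\|\Phi_ju\|_\infty\ge\frac1{16}.\tag{6}$$

Choose $f_j\in\{\pm e_1,\dots,\pm e_Q\}$, as a function of $\Phi_ju$, with $\langle f_j,\Phi_ju\rangle=\|\Phi_ju\|_\infty$. Put $Y=R^{-1}\sum_j\Phi_j^Tf_j$. Let $x\in\{0,\pm1\}^d$ be $k$-sparse and vanish on $S$. Given the columns indexed by $S$, the variable $R\langle Y,x\rangle$ is a sum of at most $kR$ independent centered terms, each bounded by $T$ and of variance at most $\kappa/Q$. For any fixed $C'$, Bernstein's inequality and a union bound over $x$ give, with probability at least $1-e^{-C'kL}$,

$$\|Y_{S^c}\|_{k,1}\le Ck\Big(\sqrt{\frac L{RQ}}+\frac{TL}R\Big)\le\frac{CkT}m.\tag{7}$$

For every $S$, take a minimal $1/(32k)$-net of the unit $\ell_q$ sphere of $\mathbb R^S$. There are at most $(65kp)^k$ pairs $(S,u)$ in total. For large $C_0$ and $C'$, (6) and (7) hold for all of them with probability at least $0.9$.

Now let $v\ne0$, let $S$ index its $k$ largest entries in absolute value, and normalize $\|v_S\|_q=1$. The nearest net point $u$ satisfies $\|\Phi_j(v_S-u)\|_\infty\le T\|v_S-u\|_1\le1/32$. Since $\|v_{S^c}\|_\infty\le\|v\|_1/k$, we also have $|\langle Y,v_{S^c}\rangle|\le2\|Y_{S^c}\|_{k,1}\|v\|_1/k$. Therefore
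$$\frac1R\sum_j\|\Phi_jv\|_\infty\ge\langle Y,v\rangle\ge\frac1{32}-\frac{CT}m\|v\|_1.$$
Together with $\|v_{S^c}\|_q\le\rho\|v\|_2$, this proves (3).

*Proof of (4).* We have $Ee^{\tau^2/T^2}\le e^{2\kappa/T^2}$. Thus the average in (4) exceeds $3\kappa$ with probability at most $e^{-\kappa R/T^2}\le p^{-C_0}$, and a union bound over $i$ suffices.

*Proof of (5).* A fixed coordinate of $\Phi_jv_z$ is a sum of $m$ independent symmetric terms. Let $Y'$ be the sum of those with $\tau\le T/\ell$, and let $V$ count the remaining nonzero terms. The distance from this coordinate to $[-M,M]$ is at most
$$(|Y'|-(\kappa+1)T)_++T(V-1)_+.$$
Since $\operatorname{Var}Y'\le\kappa T^2/\ell$ and $e^x\le1+x+x^2$ on $[-1,1]$, we have $Ee^{\pm\ell Y'/T}\le e^{\kappa\ell}$. Using $x_+^2\le e^x$, we get
$$E(|Y'|-(\kappa+1)T)_+^2\le2(T/\ell)^2e^{-\ell}\le\rho^2/\ell.$$
The variable $V$ is binomial, with $EV\le(m/Q)(\ell/T)^q\le\rho^2\ell^{q-1}$. Hence $E(V-1)_+^2\le E[V(V-1)]\le\rho^4\ell^{2q-2}$. Summing over the $Q$ coordinates,
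$$E\operatorname{dist}_2^2\big(\Phi_jv_z,[-M,M]^Q\big)\le4m\rho^2(1+\rho^2\ell^{2q-1})\le Cm\rho^2,$$
because $q>2$. Average over $j$ and $z$, and apply Markov's inequality first to the matrices and then to $z$. ∎

The next proposition contains the whole construction. The theorems of Section 4 follow by choosing its parameters.

**Proposition 2.** *There are $c_1,C_1>0$, depending only on $q$ and $c_0$, with the following property. Let $k\le m\le t\le p$, $b$ and $N$ be positive integers, put $W=mk^{-2/q}\log^2(em)$, and assume that*

- (A1) $kt^{q-1}\le c_1m^qb^{q-1}$;
- (A2) $N\ge\max(C_1mW,\ \sqrt k\,t^{1-1/q})$;
- (A3) $L\ge C_1(W+\log(bN))$;
- (A4) $0<\theta\le c_1\min\big(1,\ t^{1-1/q}/(W\sqrt m)\big)$;
- (A5) $n\ge C_1\theta^{-2}t^{2-2/q}L$.

*Let $0<a\le c_1k^{1/2-1/q}\lambda$. Then there exist $X\in\mathcal X(t,\theta)$ and a finite set $\mathcal B\subset\mathbb R^p$ of vectors $\beta=(w,\pi,0)$ with*

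$$\|w\|_0=mb,\qquad\|w\|_1=mb^{1-1/q},\qquad\|\pi\|_0\le N,\qquad\|\pi\|_1\le C_1k^{1/q}t^{1-1/q},\tag{8}$$

*such that*

$$\inf_{\hat\beta}\max_{\beta^*\in a\mathcal B}P\Big(\|\hat\beta-\beta^*\|_q\ge\tfrac12am^{1/q}\Big)\ge\frac34.\tag{9}$$

**Proof.** The constants $c,C$ in this proof do not depend on $c_1$ or $C_1$. We take $c_1$ sufficiently small and $C_1$ sufficiently large.

*Step 1: a preliminary matrix.* Put
$$D=\lceil p^{1/8}\rceil,\qquad G=\Big\lfloor\frac L{8Q\log(2Q+1)}\Big\rfloor,\qquad J=\Big\lceil\frac{C_0mL}G\Big\rceil,\qquad F=\Big\lfloor\frac NJ\Big\rfloor,\qquad\mu=\frac{t^{1/q-1}}{96(1+c_0)}.$$
Since $Q\log(2Q+1)\le CW$, condition (A3) gives $G\ge\max(1,cL/W)$. By (A2), $J\le CmW\le N$, and so $N/2\le JF\le N$. Let $\Omega$ be the set of $G\times Q$ arrays with entries in $\{-1,-1+1/Q,\dots,1\}$. Then $|\Omega|\le p^{1/8}$. We write $\omega_j$ for the $j$th row of $\omega\in\Omega$.

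The vector $w$ is a $d\times b$ array with $d=mD$. The vector $\pi$ is indexed by $(g,l,\omega,x)\in[J]\times[F]\times\Omega\times[D]$. By (A3), they have at most $4bNp^{1/4}\le\sqrt p$ coordinates together, and $N\le\sqrt D$.

Apply Lemma 2 with $R=JG$, and label its matrices $\Phi_{g,j}$, $(g,j)\in[J]\times[G]$. Let $\bar w\in\mathbb R^d$ be the vector of row means of $w$, and define
$$v=b^{1/q}\bar w,\qquad w^\circ=w-\bar w\mathbf 1^T,\qquad A_{g,j}\pi=\mu J\sum_{l,\omega,x}\pi_{g,l,\omega,x}\,\omega_j,$$
$$Z_0(w,\pi)=\Big(w^\circ,\ \rho v,\ \big(R^{-1/2}(\Phi_{g,j}v-A_{g,j}\pi)\big)_{g,j},\ \pi\Big).$$
These definitions give
$$\|(w,\pi)\|_q\le\|w^\circ\|_2+\|v\|_q+\|\pi\|_2,\qquad\frac1R\sum_{g,j}\|A_{g,j}\pi\|_\infty\le\mu\|\pi\|_1.$$
Also $\|v\|_1\le b^{1/q-1}\|w\|_1$, so (A1) gives $(T/m)\|v\|_1\le c_1^{1/q}t^{1/q-1}\|w\|_1$. It now follows from (3) that

$$\|(w,\pi)\|_q\le35\|Z_0(w,\pi)\|_2+\frac{t^{1/q-1}}{3(1+c_0)}\|(w,\pi)\|_1.\tag{10}$$

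Let $Z=Z_0\oplus I$ act as the identity on the remaining coordinates of $\mathbb R^p$. By (4), the columns belonging to $w$ have norm at most $C$. Those belonging to $\pi$ have squared norm at most $1+\mu^2JQ\le1+Ct^{2/q-2}mW^2$. Thus (A4) yields

$$\max_i\|Ze_i\|_2\le\frac1{288\,\theta}.\tag{11}$$

*Step 2: the design.* Both cones of Definition 1 are contained in
$$\mathcal C=\big\{\delta:\|\delta\|_*\le(1+c_0)t^{1-1/q}\sqrt{\log(2p)}\,\|\delta\|_q\big\}.$$
For $j\le\sqrt p$ we have $\log(2p/j)\ge\frac12\log(2p)$. So the $(w,\pi)$ part of any $\delta\in\mathcal C$ has $\ell_1$ norm at most $\sqrt2(1+c_0)t^{1-1/q}\|\delta\|_q$. By (10), $\|\delta\|_q\le36\|Z\delta\|_2+\frac{\sqrt2}3\|\delta\|_q$, and hence

$$\|\delta\|_q\le72\|Z\delta\|_2\qquad(\delta\in\mathcal C).\tag{12}$$

We take $X=144\,\theta\,\Gamma Z$, where $\Gamma$ has $n$ rows and independent $N(0,1)$ entries. Let $\zeta$ be a standard Gaussian vector. Gordon's theorem [6] states that for any subset $\mathcal S$ of the unit sphere and $u>0$, with probability at least $1-e^{-u^2/2}$,
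$$\inf_{x\in\mathcal S}\|\Gamma x\|_2\ge\sqrt{n-1}-E\sup_{x\in\mathcal S}\langle\zeta,x\rangle-u.$$
We apply it to $\mathcal S=\{Z\delta:\delta\in\mathcal C,\ \|Z\delta\|_2=1\}$. By (11), the entries of $\zeta'=\theta Z^T\zeta$ have variance at most one, so $\bar U=p^{-1}\sum_i\exp((\zeta_i')^2/4)$ has mean at most $\sqrt2$. The $j$th largest value of $(\zeta_i')^2$ is at most $4\log(p\bar U/j)$. Consequently $\langle\zeta',\delta\rangle\le C\sqrt{1+\log\bar U}\,\|\delta\|_*$ for all $\delta$. By (12) and (A5),
$$E\sup_{x\in\mathcal S}\langle\zeta,x\rangle\le C\theta^{-1}t^{1-1/q}\sqrt L\le\sqrt n/8.$$
Take $u=\sqrt n/8$, and use also $P(\|\Gamma x\|_2>2\sqrt n\|x\|_2)\le e^{-n/2}$ for each column $x$ of $Z$. With probability at least $3/4$, we obtain $\|\Gamma Z\delta\|_2\ge\frac12\sqrt n\|Z\delta\|_2$ on $\mathcal C$ and $\|\Gamma Ze_i\|_2\le2\sqrt n\|Ze_i\|_2$ for all $i$. On this event, (11) and (12) give $X\in\mathcal X(t,\theta)$.

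*Step 3: the prior.* For $z\in\mathcal Z$, let $w_z=b^{-1/q}v_z\mathbf 1^T$, so that $w^\circ=0$ and $v=v_z$. For each $g$, project the vectors $\Phi_{g,j}v_z/M$, $j\in[G]$, onto $[-1,1]^Q$ and round them to the grid. This gives an array $\omega(z,g)\in\Omega$.

Draw $z$ uniformly from $\mathcal Z$, and draw $x_{g,l}$ independently and uniformly from $[D]$. Let $\pi$ equal $\alpha=M/(\mu JF)$ at the $JF$ positions $(g,l,\omega(z,g),x_{g,l})$, and zero elsewhere. Let $\mathcal B$ be the set of possible values of $\beta=(w_z,\pi,0)$. Since $\|\pi\|_1=M/\mu$, property (8) holds. By (A2), $\alpha\le C\rho$.

Whatever the $x_{g,l}$ are, $A_{g,j}\pi=M\omega_j(z,g)$. So the first three blocks of $Z\beta$ depend only on $z$. By (5), their squared norm $E_z$ satisfies
$$E_z\le\rho^2m+Cm\rho^2+2M^2\le Cm\rho^2.$$
If $\beta$ and $\beta'$ are drawn independently given the same $z$, then

$$\langle Z\beta,Z\beta'\rangle=E_z+\alpha^2V,\qquad V\sim\mathrm{Bin}(JF,1/D),\tag{13}$$

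$$\|Z\beta\|_2^2=\|Z\beta'\|_2^2=E_z+\alpha M/\mu\le C\rho^2\sqrt m\,t^{1-1/q}.\tag{14}$$

The last inequality uses $k\le m$ and $\sqrt m\le t^{1-1/q}$.

*Step 4: the information bound.* Let $P_z$ be the law of $y$ given $z$ when $\beta^*=a\beta$, and let $P_0=N(0,\sigma^2I_n)$. Put $\phi=n(144\,\theta a/\sigma)^2$, so that $\phi\le Cc_1^2L/\rho^2$. By Jensen's inequality,
$$\mathrm{KL}(P_z\|P_0)\le\log\int\Big(\frac{dP_z}{dP_0}\Big)^2dP_0=\log E_{\beta,\beta'}\exp\Big(\frac\phi n\langle\Gamma Z\beta,\Gamma Z\beta'\rangle\Big).$$
If $\|x\|_2=\|x'\|_2$, then $\Gamma(x+x')$ and $\Gamma(x-x')$ are independent. Polarization and the bound $Ee^{u\chi_n^2}\le e^{nu+2nu^2}$, valid for $|u|\le1/4$, therefore give
$$E_\Gamma\exp\Big(\frac\phi n\langle\Gamma x,\Gamma x'\rangle\Big)\le\exp\Big(\phi\langle x,x'\rangle+\frac{2\phi^2\|x\|_2^4}n\Big)\qquad\text{if }\phi\|x\|_2^2\le\frac n4.$$
For $x=Z\beta$, (14) and (A5) show that this condition holds and that $\phi^2\|x\|_2^4/n\le Cc_1^4mL$. Moreover, $\phi E_z\le Cc_1^2mL$ and $\phi\alpha^2\le\frac12\log D$. The latter implies $\log Ee^{\phi\alpha^2V}\le N/\sqrt D\le1$. By (13) and Jensen's inequality,
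$$E_\Gamma\mathrm{KL}(P_z\|P_0)\le Cc_1^2mL+1.$$
Let $\bar I$ be the average of $\mathrm{KL}(P_z\|P_0)$ over $\mathcal Z$. By Markov's inequality and Step 2, we can fix $\Gamma$ such that $X\in\mathcal X(t,\theta)$ and $\bar I+\log2\le mL/128$.

Given an estimator $\hat\beta$, choose $\hat z$ such that $aw_{\hat z}$ is nearest in $\ell_q$ to the $w$ part of $\hat\beta$. We have $\|w_z-w_{z'}\|_q^q=2d_H(z,z')$, where $d_H$ is the Hamming distance. So $\|\hat\beta-a\beta\|_q<am^{1/q}/2$ implies $d_H(z,\hat z)<m/2$.

If $y\sim P_0$ were independent of $z$, the last event would have probability at most $2^mD^{m/2}/|\mathcal Z|\le e^{-mL/32}$. By the data processing inequality, as in Fano's lemma, its actual probability is at most
$$\frac{\bar I+\log2}{mL/32}\le\frac14.$$
This proves (9). ∎

## 4. Lower Bounds

We write $B_0(s)=\{\beta:\|\beta\|_0\le s\}$ and $B_r(u)=\{\beta:\sum_j|\beta_j|^r\le u\}$ for $0<r\le1$. Estimators may use $X$ and all parameters of the problem.

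### 4.1. Over the $\ell_0$-ball

Our first theorem rules out the classical rate for exactly sparse vectors, even when $\theta$ is a constant.

**Theorem 1.** *Let $s\ge C$, $\log p\ge\sqrt s$, $0<\theta\le c$ and $n\ge C\theta^{-2}s^{2-2/q}\log p$. There is $X\in\mathcal X(s,\theta)$ such that*

$$\inf_{\hat\beta}\ \sup_{\beta^*\in B_0(s)\cap B_1(s\lambda)}P\Big(\|\hat\beta-\beta^*\|_q\ge\frac{c\,s^{1/q+\eta_0}}{\log^{1/q}s}\,\lambda\Big)\ge\frac34.$$

**Proof.** For a small constant $\epsilon$, apply Proposition 2 with
$$t=s,\qquad N=\lfloor s/2\rfloor,\qquad k=\lfloor s^{2/q}/9\rfloor,\qquad m=\lfloor\epsilon s^{1/2+2/q^2}/\log s\rfloor,$$
and with the least $b$ satisfying (A1). Since
$$\frac12+\frac2{q^2}-\frac2q=\frac{(q-2)^2}{2q^2}>0,$$
we have $s^{2/q}=o(m)$ as $s\to\infty$. Also $m=o(s)$. Hence
$$mb\le m+Cs(k/m)^{1/(q-1)}\le s/2$$
for large $s$.

We have $mW\le C\epsilon^2s$ and $\sqrt k\,s^{1-1/q}\le s/3$, which give (A2). Next, $W\le s/m=o(\sqrt s)$ and $bN\le s^2$ give (A3). Finally, $W\sqrt m\le s/\sqrt m\le s^{1-1/q}$ gives (A4), and (A5) is assumed.

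By (8), every $\beta\in\mathcal B$ is $s$-sparse. By the choice of $b$, it also satisfies
$$\|\beta\|_1\le m+Ck^{1/q}s^{1-1/q}\le Ck^{1/q}s^{1-1/q}.$$
For $a=ck^{1/2-1/q}\lambda$ with $c$ small, it follows that $\|a\beta\|_1\le s\lambda$. Since $am^{1/q}\asymp s^{1/q+\eta_0}\lambda/\log^{1/q}s$, (9) completes the proof. ∎

### 4.2. Oracle bounds

We next determine how small the first term of (1) can be made.

**Definition 2.** For $K>0$, let $\mathcal E_K(X,s)$ be the infimum of all $u\ge0$ for which some estimator satisfies
$$P\Big(\|\hat\beta-\beta^*\|_q\le u+Ks^{1/q-1}\sigma_s(\beta^*)_1\Big)\ge\frac12\qquad\text{for every }\beta^*\in\mathbb R^p.$$

We allow the order $t$ of the RE conditions to exceed $s$.

**Theorem 2.** *Fix $K\ge K_0$. Let $C\le s\le t$ and $n\ge C\theta^{-2}t^{2-2/q}\log p$.*

*(i) If*
$$t\le cs^{q/(q-1)},\qquad\log p\ge\frac{Ct^{2-2/q}\log^2s}{s},\qquad0<\theta\le\frac{c\sqrt s}{t^{1-1/q}\log^2s},$$
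*then*
$$\sup_{X\in\mathcal X(t,\theta)}\mathcal E_K(X,s)\asymp s^{1/q}\Big(\frac{s^q}{t^{q-1}}\Big)^{1/2-1/q}\lambda.$$
*For $t=s$, the right side equals $\sqrt s\,\lambda$.*

*(ii) If $t=s$, $\log p\ge s^{1-2/q}$ and $0<\theta\le c$, then*
$$\sup_{X\in\mathcal X(s,\theta)}\mathcal E_K(X,s)\ge\frac{c\,s^{(q-1)/(3q-4)}}{\log^2s}\,\lambda.$$

**Proof.** The upper bound in (i) is Proposition 1(i). For the lower bounds, we choose $m\le s$ below and set
$$b=\lfloor s/m\rfloor,\qquad k=\lfloor\epsilon m(s/t)^{q-1}\rfloor,\qquad a=c_1k^{1/2-1/q}\lambda,$$
where $\epsilon$ is a small constant depending on $q,c_0,K$. Let $N$ be the least integer satisfying (A2). In both parts $t\le s^2$, so $\log(bN)\le C\log s$. Since $mb\ge s/2$, condition (A1) holds.

Suppose that $k\ge1$ and that (A3) and (A4) hold. Since $mb\le s$, (8) gives, for all $\beta\in\mathcal B$,
$$Ks^{1/q-1}\sigma_s(a\beta)_1\le Ks^{1/q-1}a\|\pi\|_1\le KC_1\epsilon^{1/q}am^{1/q}\le\tfrac14am^{1/q}.$$
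Comparing this with (9), we obtain

$$\mathcal E_K(X,s)\ge\tfrac14c_1m^{1/q}k^{1/2-1/q}\lambda.\tag{15}$$

(i) Take $m=s$. The bound on $t$ gives $k\ge1$, so $k\asymp s^q/t^{q-1}$ and $W\asymp t^{2-2/q}s^{-1}\log^2s$. The other two assumptions give (A3) and (A4). Then (15) is the claimed bound.

(ii) Take $m=\lfloor s^{2(q-1)/(3q-4)}/\log^4s\rfloor$. For large $s$, we have $1\le k\asymp m$ and $W\asymp m^{1-2/q}\log^2s$. Since $2(q-1)<3q-4$, it follows that $W=o(s^{1-2/q})$, which gives (A3). Since $(3q-4)/(2q)>1/2$,
$$W\sqrt m\asymp m^{(3q-4)/(2q)}\log^2s=o(s^{1-1/q}),$$
which gives (A4). The right side of (15) is now of order $\sqrt m\,\lambda$. ∎

The exponent in (ii) exceeds both $1/q$ and $1/3$. Part (i) also shows how much the assumption of [15] must be strengthened to guarantee the noise term $Cs^{1/q}\lambda$ for all $n,p,\theta$. An RE condition of order $t\ge s^{q/(q-1)}$ suffices by Proposition 1, and one of order $t=o(s^{q/(q-1)})$ does not.

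Taking $t=s\to\infty$ and $\log p\asymp s^{1-2/q}\log^2s$ in part (i) gives the following corollary.

**Corollary 1.** *Fix $K\ge K_0$. Suppose that*
$$\mathcal E_K(X,s)\le C'\frac{\sigma}{\theta\sqrt n}\,s^{\alpha_1}(\log p)^{\alpha_2}$$
*for some constant $C'$, all $n,p,s,\theta$ and all $X\in\mathcal X(s,\theta)$. Then $\alpha_1+(1-2/q)\alpha_2\ge1-1/q$. In particular, $\alpha_1=1/q$ requires $\alpha_2\ge1$. For $\alpha_2=1/2$, the least possible $\alpha_1$ is $1/2$, which Proposition 1 attains.*

### 4.3. Over the $\ell_r$-balls

Lower bounds over $\ell_r$-balls are left open in [15]. For orthogonal designs with $X^TX/n=\theta^2I$, the classical rate over $B_r(s\lambda^r)$ is $s^{1/q}\lambda$ when $\log(p/s)\asymp\log p$ (see [14]). Hölder's inequality gives $B_0(s)\cap B_1(s\lambda)\subset B_r(s\lambda^r)$, so the RE conditions do not guarantee this rate for any $r\in(0,1]$.

**Corollary 2.** *Under the assumptions of Theorem 1, its conclusion holds over $B_r(s\lambda^r)$ for every $0<r\le1$, with the same design and constants.*

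For $r=1$ and small $\theta$, the exponent can be found exactly.

**Theorem 3.** *Let $s\ge C$, $\log p\ge s$, $0<\theta\le s^{-1/2}$ and $n\ge C\theta^{-2}s^{2-2/q}\log p$. There is $X\in\mathcal X(s,\theta)$ such that*

$$\inf_{\hat\beta}\ \sup_{\beta^*\in B_1(s\lambda)}P\Big(\|\hat\beta-\beta^*\|_q\ge c\,s^{1/q+\eta_1}\lambda\Big)\ge\frac34.$$

*Conversely, on every $X\in\mathcal X(s,\theta)$, some estimator has error at most $Cs^{1/q+\eta_1}\lambda$ with probability at least $1-1/p$, for every $\beta^*\in B_1(s\lambda)$.*

**Proof.** The upper bound is Proposition 1(ii). For the lower bound, apply Proposition 2 with
$$t=s,\qquad b=1,\qquad N=s^2,\qquad k=\lfloor\epsilon s^{2/q}\rfloor,\qquad m=\lfloor s^{1-1/q+2/q^2}\rfloor.$$
Since $2/q<1-1/q+2/q^2<1$, we have $k\le m\le s$ and $W=o(s)$. This gives (A2) and (A3) for large $s$. The inequality $ks^{q-1}\le\epsilon2^qm^q$ gives (A1) for a small constant $\epsilon$. Condition (A4) follows from
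$$\frac{W\sqrt m}{s^{1-1/q}}\asymp\frac{\sqrt m\log^2s}{k^{1/q}}=o(\sqrt s).$$
By (8), $\|\beta\|_1\le Cm$ on $\mathcal B$. So $a=cs^{1/q-2/q^2}\lambda$, with $c$ small, is admissible and gives $a\mathcal B\subset B_1(s\lambda)$. Finally, $am^{1/q}\asymp s^{1/q+\eta_1}\lambda$. ∎

## 5. Conclusion

In this paper, we have shown that for $2<q<\infty$ no estimator can close the gap between the bounds of [15] and the classical lower bound. When $\log p$ is at least a suitable power of $s$, some designs satisfying the extended RE conditions are harder than orthogonal designs by a power of $s$. When $\theta$ is also small, our bounds are sharp up to constants for oracle inequalities and over the $\ell_1$-ball. We do not know whether the exponents in Theorem 1 and Theorem 2(ii) are optimal, and our construction gives no improvement on the classical lower bound when $p$ is polynomial in $s$.
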